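# Critical regularization for Gaussian graphical models retrained on their own generated data

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be refitted to the data it generates, again and again. We ask how much $L_2$ regularization this loop needs, for the Gaussian Vectors Model of Fanthomme, Rizzato, Cocco and Monasson, with $n$ variables and $p=\alpha n$ samples per generation. Results in fixed dimension suggest that any positive strength $\gamma$ prevents collapse. We prove that in high dimension there is instead a sharp threshold $\gamma_c(\alpha)$, strictly between $1/2$ and $1$. Above it, the covariance spectrum converges to a limit that does not depend on the initial model and retains all the variance. Below it, a fraction exactly $1-\sqrt{\gamma/\gamma_c}$ of the variance condenses on a vanishing fraction of the directions. When the long-time limit is taken before the large-size limit, the same threshold decides whether an eigenvalue of order $n$ appears. The threshold tends to $1$ at poor sampling and equals $\frac12+\frac1{8\alpha}+o(\frac1\alpha)$ at good sampling. Finally, tuning each generation so that its test and generated likelihoods coincide erases all interactions.

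## 1 Introduction

Graphical models are increasingly used to produce data, such as artificial protein sequences, and these data may later enter the training set of another model. Regularization is normally chosen for a single round of inference. It is natural to ask what a given choice does over many rounds.

Fanthomme, Rizzato, Cocco and Monasson [1] studied one round of Maximum A Posteriori (MAP) inference for a Gaussian model with fixed total variance and an $L_2$ penalty on the couplings. They found that the best strength is close to $n/\sum_{ij}J_{ij}^2$, and close to the strength $\gamma^{cross}$ at which generated and test data are equally likely. Single rounds of training have since been analyzed with random matrix theory [2]. Tulinski et al. [3] found condensation transitions in spherical Boltzmann machines trained on finitely many samples or on low-dimensional data.

Repeated training has been studied under the name of model collapse. Without regularization or fresh data, a Gaussian model degenerates [4, 5]. The effect of fresh data on Gaussian estimation is treated in [6], and high-dimensional ridge regression in [7]. The closest work is that of Jangjoo, Marsili and Roudi [8], on exponential families of fixed dimension with many samples. Using a diffusion approximation, they find that a Gaussian prior of any strength prevents collapse, and that the stationary law is the square of the prior. To our knowledge, the long-time behavior of the regularized covariance loop is unknown when the sample size is comparable to the dimension. In that regime each generation changes the spectrum by a finite amount, and no diffusion approximation applies.

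We solve this problem for the model of [1], at every sampling ratio. Section 2 defines the loop, and Section 3 states the results. The proofs are in Section 4, and open questions are discussed in Section 5.

## 2 Gaussian Vectors Model and retraining

### 2.1 Maximum A Posteriori estimator

Write $\tau=\frac1n\operatorname{Tr}$, with $n\ge2$. A model is a centered Gaussian law with covariance $C=(\mu I-J)^{-1}$, subject to $\tau(C)=1$. Let $S$ be the empirical covariance of $p=\alpha n$ samples. The MAP estimator of [1] solves
$$\gamma J^*-\alpha S+\alpha C^*=0,\qquad C^*=(\mu^*I-J^*)^{-1},\qquad \tau(C^*)=1 .$$
Put $q=1/\alpha$, $\lambda=q\gamma$ and $g(x)=\frac12\big(x+\sqrt{x^2+4\lambda}\big)$, so that
$$0<g'<1,\qquad g(x)-g(-x)=x,\qquad g(x)g(-x)=\lambda .$$
With $a=\lambda\mu^*$, the MAP equation becomes
$$C^*-\lambda (C^*)^{-1}=S-aI,\qquad\text{that is,}\qquad C^*=g(S-aI). \tag{1}$$
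The number $a$ is fixed by $\tau(C^*)=1$. Taking the trace gives
$$a=\lambda\,\tau\big((C^*)^{-1}\big)+\tau(S)-1. \tag{2}$$

### 2.2 Retraining on generated data

Given $C_t$, draw $p$ independent samples from $\mathcal N(0,C_t)$, form their empirical covariance $S_t$, and let $C_{t+1}$ be the estimator (1). This defines a Markov chain on positive definite matrices of trace $n$. Large-size limits are taken with $p/n\to\alpha$, and in finite-size formulas $q$ means $n/p$.

The table lists the quantities attached to a probability measure $\rho$ on $[0,\infty)$. We apply them to matrices through their spectral measures.

| Symbol | Quantity |
|---|---|
| $m,\ m_2,\ m_3$ | First three moments of $\rho$ |
| $\mu$ | $\int c^{-1}d\rho(c)$ |
| $v$ | $\int(\mu-c^{-1})^2d\rho(c)$, equal to $\frac1n\sum_{ij}J_{ij}^2$ for traceless $J$ |
| $Q$ | Nonincreasing quantile function on $(0,1)$ |
| $T(u)$ | $\int_0^uQ$, the variance carried by the top fraction $u$ of directions |

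For a matrix with eigenvalues $c_1\ge\dots\ge c_n$ and trace $n$, we also set $w=c_1/n$ and $\theta=\sum_i c_i^2/n^2$. Then $w^2\le\theta\le w$.

### 2.3 One generation in the large-size limit

Let $\mathcal P$ be the set of probability measures on $[0,\infty)$ with finite mean, with the weak topology. Write $\rho\preceq\rho'$ if $Q_\rho\le Q_{\rho'}$ almost everywhere.

We use Silverstein's theorem [9]. Suppose that the spectral measures of positive semidefinite matrices $C$ converge to $\rho$. No bound on their norms is needed. Then the spectral measure of $S$ converges in probability to a deterministic law $\mathcal S\rho$, which obeys the Marchenko–Pastur equation. In terms of $G_\rho(z)=\int\frac{c}{1+zc}\,d\rho(c)$, for $z>0$, this equation reads
$$G_{\mathcal S\rho}(z)=b\,G_\rho(bz),\qquad b=1-qz\,G_{\mathcal S\rho}(z)>0. \tag{3}$$
The map $\mathcal S$ is continuous, preserves the order and the mean, and commutes with dilations. It satisfies $\mathcal S\rho(\{0\})\ge1-\alpha$. If $\rho$ is supported in $[0,R]$, then $\mathcal S\rho$ is supported in $[0,(1+\sqrt q)^2R]$, and
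$$m_2(\mathcal S\rho)=m_2+qm^2,\qquad m_3(\mathcal S\rho)=m_3+3qm\,m_2+q^2m^3. \tag{4}$$
These standard facts are justified in Appendix A.

Let $\Phi_a\rho$ be the law of $g(s-a)$ for $s\sim\mathcal S\rho$. For $\rho\neq\delta_0$, let $a(\rho)$ be the solution of
$$a=\int g(a-s)\,d\mathcal S\rho(s), \tag{5}$$
and put $\Phi\rho=\Phi_{a(\rho)}\rho$.

The right side of (5) minus the left side is strictly decreasing in $a$. It is positive at $a=0$ and tends to $-m(\rho)$ as $a\to\infty$. Hence $a(\rho)$ is unique and positive. It is continuous and nonincreasing in $\rho$, because $s\mapsto g(a-s)$ is bounded, continuous and decreasing on $[0,\infty)$. Equation (5) says that $\Phi$ preserves the mean. It also says that $a(\rho)=\lambda\mu(\Phi\rho)$.

**Lemma 1.** Suppose that $\tau(C)=1$ and that the spectral measure of $C$ converges to $\rho\ne\delta_0$. Then the spectral measure of $C^*$, $\mu(C^*)$ and $v(C^*)$ converge in probability to $\Phi\rho$, $\mu(\Phi\rho)$ and $v(\Phi\rho)$.

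The proof is in Appendix A. The lemma allows $m(\rho)<1$, in which case a few large eigenvalues carry the missing variance.

## 3 Behavior of the retrained model

### 3.1 The condensation transition

**Theorem 1.** For every $\alpha>0$ there is a threshold $\gamma_c(\alpha)$ with the following property. For every $\gamma>0$ there is a probability measure $\pi$, depending only on $\alpha$ and $\gamma$, such that:

(a) If the spectral measure of $C_0$ converges to any law of mean one, then that of $C_t$ converges in probability to a law $\rho_t$, and $\rho_t\to\pi$ as $t\to\infty$.

(b) The mean of $\pi$ is $\min\big(1,\sqrt{\gamma/\gamma_c}\big)$. Consequently, in the setting of (a),
$$\lim_{u\to0}\ \lim_{t\to\infty}\ \lim_{n\to\infty}T_{C_t}(u)=\Big(1-\sqrt{\gamma/\gamma_c}\Big)_+ .$$

(c) The second moment of $\pi$ is finite if and only if $\gamma>\gamma_c$.

The mechanism is a competition at the top of the spectrum. At each generation a very large eigenvalue gains about $qm$ from sampling noise and loses about $a=q\gamma\mu$ to the penalty. Neither amount grows with the eigenvalue, so a weak penalty cannot hold it back. We shall prove that the transition occurs exactly when these two amounts balance.

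The threshold is the same when the limits are reversed.

**Theorem 2.** For each $n$ and $p$ the chain has a stationary law. Draw $C$ from any stationary law and let $n\to\infty$.

(a) If $\gamma\ge\gamma_c$, the spectral measure of $C$ converges in probability to $\pi$, and $w\to0$ in probability.

(b) If $\gamma<\gamma_c$, then $\liminf\mathbb E\,w\ge\frac13\big(1-\sqrt{\gamma/\gamma_c}\big)^2$.

Thus an eigenvalue of order $n$ appears precisely when $\gamma<\gamma_c$.

### 3.2 Dependence on the sampling ratio

**Theorem 3.** For all $\alpha>0$,
$$\tfrac12<\gamma_c(\alpha)<1\qquad\text{and}\qquad\gamma_c(\alpha)\ge1-\sqrt{3\alpha}.$$
As $\alpha\to\infty$,
$$\gamma_c(\alpha)=\frac12+\frac1{8\alpha}+o\Big(\frac1\alpha\Big).$$
At fixed $\gamma$ and as $\alpha\to\infty$, the law under $\pi$ of the coupling eigenvalue $j=\mu-1/c$ converges to the centered semicircle law of variance $\sigma^2=1/(2\gamma)$. Moreover $v(\pi)\to\sigma^2$.

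At good sampling the loop therefore produces the spectrum of the random-coupling model of [1]. The variance $1/(2\gamma)$ agrees with the squared prior of [8], and the condensed fraction $1-1/\sigma$ agrees with the spherical spin glass [10]. Those two works together would suggest the value $1/2$. Theorem 3 shows that the threshold is strictly larger at every finite $\alpha$.

At large $\alpha$, the stationary couplings satisfy $\gamma\simeq\frac12\,n/\sum_{ij}J_{ij}^2$. The penalty in use is thus half of the one that [1] recommends for learning those couplings. Heuristically, it is the strength $\gamma^{half}$ of [1], at which the generated likelihood lies midway between the training and test likelihoods. We do not use this interpretation.

### 3.3 Retraining at the crossing regularization

One may instead tune $\gamma$ at each generation, with the current model serving as ground truth. The likelihoods of [1] then satisfy
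$$L_{gen}-L_{test}=\tfrac12\operatorname{Tr}J^*(C_{t+1}-C_t)=\tfrac12\big(\operatorname{Tr}C_{t+1}^{-1}C_t-n\big). \tag{6}$$
We allow $\gamma=\infty$, which gives $C_{t+1}=I$, so that a zero of (6) always exists.

**Proposition 1.** Fix $n$ and $p$. At each generation choose, measurably, any $\gamma\in(0,\infty]$ for which $L_{gen}=L_{test}$. Then $\det C_t$ is nondecreasing, and $C_t\to I$ almost surely.

## 4 Analytical calculations

### 4.1 Three inequalities

Define $d(\rho,\rho')=\int_0^1(Q_\rho-Q_{\rho'})_+$. The first lemma uses the observation of Crandall and Tartar [11] that order-preserving, mass-conserving maps do not expand $L^1$ distances.

**Lemma 2.**

(i) $d(\Phi_a\rho,\Phi_a\rho')\le d(\rho,\rho')$, with strict inequality unless $\rho\preceq\rho'$.

(ii) $d(\Phi\rho,\Phi\rho')\le d(\rho,\rho')$, with strict inequality unless $\rho$ and $\rho'$ are comparable.

In particular, both maps preserve the order.

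*Proof.* Let $\rho\wedge\rho'$ have quantile function $\min(Q_\rho,Q_{\rho'})$. Then $d(\rho,\rho')=m(\rho)-m(\rho\wedge\rho')$. Since $\mathcal S(\rho\wedge\rho')\preceq\mathcal S\rho\wedge\mathcal S\rho'$ and $\mathcal S$ preserves means, $\mathcal S$ does not increase $d$. The map $s\mapsto g(s-a)$ strictly decreases any positive value of $d$, since $0<g'<1$. This proves (i).

For (ii), the difference $d(\rho,\rho')-d(\rho',\rho)=m(\rho)-m(\rho')$ is preserved by $\Phi$. We may therefore exchange the two measures and assume $a:=a(\rho)\ge a(\rho')$. Then $\Phi\rho'\succeq\Phi_a\rho'$, so $d(\Phi\rho,\Phi\rho')\le d(\Phi_a\rho,\Phi_a\rho')$. Apply (i). ∎

The second lemma bounds from below the gain of the largest eigenvalues.

**Lemma 3.** Let $s_1\ge\dots\ge s_n$ be the eigenvalues of the empirical covariance of $p$ samples from $\mathcal N(0,C)$. For $r\le\min(n,p)$,
$$\mathbb E\sum_{i\le r}s_i\ \ge\ \sum_{i\le r}c_i+\frac rp\sum_{i>r}c_i. \tag{7}$$
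For $\rho\in\mathcal P$ with mean $m$, and $0<u<\min(1,\alpha)$,
$$T_{\Phi_a\rho}(u)\ \ge\ T_\rho(u)+u\big[qm-a-qT_\rho(u)\big]+\frac{\lambda u^2}{T_{\Phi_a\rho}(u)}. \tag{8}$$

*Proof.* The nonzero eigenvalues of $S$ are those of $\frac1p\sum_ic_iz_iz_i^\top$, with independent standard Gaussian vectors $z_i\in\mathbb R^p$. Let $P$ be the orthogonal projection on the span of $z_1,\dots,z_r$. Ky Fan's maximum principle gives
$$\sum_{i\le r}s_i\ge\frac1p\sum_ic_i|Pz_i|^2 .$$
The mean of $|Pz_i|^2$ is $p$ for $i\le r$ and $r$ for $i>r$. This proves (7).

Now take $c_i=n\int_{(i-1)/n}^{i/n}Q_\rho$ and $r=\lfloor un\rfloor$. Write $\frac1n\sum_{i\le r}s_i=\tau(S)-\int_{r/n}^1Q_S$, and apply Fatou's lemma to the integral. We obtain
$$T_{\mathcal S\rho}(u)\ge T_\rho(u)+qu\,\big(m-T_\rho(u)\big).$$
Finally, $c=g(s-a)$ satisfies $c=s-a+\lambda/c$, and $\int_0^u1/Q\ge u^2/T(u)$ by the Cauchy–Schwarz inequality. This gives (8). ∎

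The third lemma prevents variance from escaping when the penalty dominates.

**Lemma 4.** Let $\rho$ have compact support and mean $m\le B$, and let $0\le a\le B$. There is a constant $K=K(B,q,\lambda)$ such that
$$m_3(\Phi_a\rho)\le m_3(\rho)-3(a-qm)\,m_2(\rho)+K. \tag{9}$$

*Proof.* We have $g(x)^3=x^3+3\lambda x+g(-x)^3$. Hence, for $s\ge0$,
$$g(s-a)^3\le s^3-3as^2+3(a^2+\lambda)s+g(a)^3 .$$
Integrate against $\mathcal S\rho$ and use (4). ∎

### 4.2 Stationary spectra

**Proposition 2.** There is $m_c\in(0,\infty)$ such that the fixed points of $\Phi$ form a family $(\pi_m)_{0<m\le m_c}$, where $\pi_m$ has mean $m$. The family is continuous and increasing. The quantity $a(\pi_m)=\lambda\mu(\pi_m)$ is strictly decreasing in $m$, and
$$a(\pi_{m_c})=q\,m_c. \tag{10}$$
Finally, $m_2(\pi_m)<\infty$ if and only if $m<m_c$.

*Proof.* A fixed point of $\Phi_a$ in $\mathcal P$ has its mean preserved, so it satisfies (5). The fixed points of $\Phi$ are therefore exactly those of the maps $\Phi_a$.

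*Comparison.* We claim that, for measures in $\mathcal P$,
$$\Phi_a\pi=\pi\ \text{ and }\ \rho\preceq\Phi_a\rho\quad\Longrightarrow\quad\rho\preceq\pi. \tag{11}$$
Indeed, $d(\rho,\pi)\le d(\Phi_a\rho,\Phi_a\pi)$, and Lemma 2(i) forces $d(\rho,\pi)=0$. In particular, $\Phi_a$ has at most one fixed point $\pi^a$.

*Existence.* The iterates $\Phi_a^t\delta_0$ increase with $t$ and decrease with $a$. They converge to a fixed point if their means are bounded. Conversely, they lie below any fixed point. So the set $A$ of values $a$ for which $\pi^a$ exists is a half-line, provided it is nonempty, and $\pi^a$ decreases with $a$.

Let $R=g(0)$ and $R'=(1+\sqrt q)^2R$. For $a\ge R'$, the map $\Phi_a$ sends measures on $[0,R]$ to measures on $[0,g(R'-a)]\subset[0,R]$. Thus $A$ is nonempty, and $m(\pi^a)\to0$ as $a\to\infty$.

At a fixed point with mean $m$, inequality (8) gives
$$a-qm+qT(u)\ge\lambda u/T(u). \tag{12}$$
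Letting $u\to0$ yields $a\ge qm$. Also $a=\lambda\mu\ge\lambda/m$, so $a\ge\sqrt{q\lambda}$ and $a_c:=\inf A$ is positive.

As $a\downarrow a_c$, the means stay bounded, since they are at most $a/q$. The increasing limit of $\pi^a$ is therefore a fixed point in $\mathcal P$, and $A=[a_c,\infty)$. Put $m_c=m(\pi^{a_c})$.

Monotone limits of $\pi^{a'}$ as $a'\to a$ are fixed by $\Phi_a$. By uniqueness, $\pi^a$ is continuous in $a$, and so is its mean, by dominated convergence. Since $\pi^a$ determines $a$, the mean is strictly decreasing. We can thus index the family by $m\in(0,m_c]$.

*Criticality.* We know that $a_c\ge qm_c$. Suppose that the inequality is strict, and fix $m'$ with $m_c<m'<a_c/q$. For $a\in(qm',a_c)$, the means of $\Phi_a^t\delta_0$ tend to infinity. Let $\rho^a$ be the last iterate with mean at most $m'$. It has compact support and $\rho^a\preceq\Phi_a\rho^a$, so (9) gives
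$$3(a-qm')\,m_2(\rho^a)\le K.$$
Since $g(s-a)\le s+\sqrt\lambda$, the second moments of both $\rho^a$ and $\Phi_a\rho^a$ stay bounded as $a\uparrow a_c$. Their means therefore pass to the limit along a convergent subsequence. We obtain $\rho\in\mathcal P$ with
$$\rho\preceq\Phi_{a_c}\rho\qquad\text{and}\qquad m(\Phi_{a_c}\rho)\ge m'.$$
By (11), $\rho\preceq\pi^{a_c}$, and hence $\Phi_{a_c}\rho\preceq\pi^{a_c}$. This contradicts $m'>m_c$ and proves (10).

*Second moment.* If $m<m_c$, then $a=a(\pi_m)>qm$. Inequality (9) bounds the second moments of the increasing iterates $\Phi_a^t\delta_0$, and so that of $\pi_m$. If $m=m_c$, then (10) and (12) give $T(u)^2\ge\gamma u$. A finite second moment would instead give $T(u)^2\le u\int_0^uQ^2=o(u)$. ∎

The dependence on $\gamma$ follows by scaling. Dilating all measures by $\kappa$ turns $\Phi$ at strength $\gamma$ into $\Phi$ at strength $\kappa^2\gamma$. Therefore $m_c$ is proportional to $\sqrt\gamma$, and we define $\gamma_c(\alpha)$ by
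$$m_c=\sqrt{\gamma/\gamma_c(\alpha)}. \tag{13}$$
We set $\pi=\pi_{\min(1,m_c)}$.

### 4.3 Convergence to the stationary spectrum

The map $\Phi$ preserves the mean, but weak limits need not. The loss is analogous to condensation in Kingman's selection–mutation model [12]. We determine it with an invariance argument in the spirit of [13].

**Proposition 3.** If $\rho_0\in\mathcal P$ has mean $m_0>0$, then $\Phi^t\rho_0\to\pi_{\min(m_0,m_c)}$.

*Proof.* Let $\rho_t=\Phi^t\rho_0$, and let $\Omega$ be its set of limit points. The sequence is tight, and every element of $\Omega$ has mean at most $m_0$.

*Step 1: limit points are comparable with every fixed point.* For each $m$, the function $d(\pi_m,\cdot)$ is weakly continuous, by dominated convergence. It is nonincreasing along the sequence, so it takes a constant value $D_m$ on $\Omega$. Since $Q_{\pi_m}>0$, we have $D_m\le d(\pi_m,\rho_0)<m$, which shows that $\delta_0\notin\Omega$. Continuity of $\Phi$ then gives $\Phi\Omega=\Omega$. Thus $d(\pi_m,\Phi\nu)=d(\pi_m,\nu)$ for $\nu\in\Omega$. By Lemma 2(ii), $\nu$ is comparable with $\pi_m$.

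*Step 2: limit points are fixed points.* Fix $\nu\in\Omega$. The set $\{m:\pi_m\preceq\nu\}$ is nonempty, since otherwise $\nu$ would lie below every $\pi_m$ and equal $\delta_0$. Let $m'$ be its supremum. By continuity, $\pi_{m'}\preceq\nu$. If $m'<m_c$, then $\nu\preceq\pi_m$ for all $m>m'$, and so $\nu=\pi_{m'}$.

If $m'=m_c$, then $D_{m_c}=0$. All of $\Omega$ then lies above $\pi_{m_c}$, so $a(\cdot)\le qm_c$ on $\Omega$. Choose a backward orbit $\nu=\nu_0,\nu_{-1},\dots$ in $\Omega$. Its terms all have mean $m(\nu)$. For $0<u<\min(1,\alpha)$, put
$$x_t=m(\nu)-m_c-T_{\nu_t}(u).$$
Inequality (8) gives $x_{t+1}\le(1-qu)\,x_t$. As $x_t\le m(\nu)$ for all $t$, we get $x_0\le0$. Letting $u\to0$ shows that $m(\nu)\le m_c$, so $\nu=\pi_{m_c}$.

Since $d(\pi_{m_c},\pi_m)=m_c-m$ is constant on $\Omega$, the set $\Omega$ is a single point $\pi_{m_\infty}$. Clearly $m_\infty\le\min(m_0,m_c)$.

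*Step 3: the limit has the stated mean.* Fix $0<m'<\min(m_0,m_c)$. Truncate $\rho_0$ to a compactly supported measure $\rho_0'\preceq\rho_0$ of mean $m'$. By Step 2, its iterates $\rho_t'$ converge to a fixed point. Hence $a(\rho_t')$ converges to a limit that is at least $qm_c>qm'$.

Summing (9) over $t$, and using $m_3\ge0$, shows that $m_2(\rho_t')$ is bounded along a subsequence. The limit of $\rho'_t$ therefore has mean $m'$. Since $\rho_t'\preceq\rho_t$, we have $m_\infty\ge m'$. Let $m'$ increase to $\min(m_0,m_c)$. ∎

**Proof of Theorem 1.** Lemma 1 gives $\rho_t=\Phi^t\rho_0$ by induction. Part (a) follows from Proposition 3. The mean of $\pi$ is given by (13). The triple limit follows from $T_{C_t}(u)=1-\int_u^1Q_{C_t}$ and the bound $Q_{C_t}(u)\le1/u$. Part (c) is the last assertion of Proposition 2. ∎

### 4.4 Low and high sampling ratios

We now prove Theorem 3. Brackets denote averages over $c\sim\pi_m$. Put
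$$k=1/c,\qquad j=\mu-k,\qquad s=c+\lambda j .$$
By stationarity, $s$ has law $\mathcal S\pi_m$. The variable $j$ is bounded and centered.

**An exact identity.** Write $G=G_{\pi_m}$ and $G_S=G_{\mathcal S\pi_m}$. We compute $G_S-G$ in two ways. Equation (3) gives
$$G_S-G=-qz\,G_S\Big\langle\frac{c}{(1+zc)(1+bzc)}\Big\rangle .$$
The relation $s=c+\lambda j$ gives
$$G_S-G=\lambda\Big\langle\frac{j}{(1+zc)(1+zs)}\Big\rangle .$$
Subtract $\lambda\langle j\rangle=0$ from the second expression and compare:
$$G_S(z)\Big\langle\frac{c}{(1+zc)(1+bzc)}\Big\rangle=\gamma\Big\langle j\,\frac{c+s+zcs}{(1+zc)(1+zs)}\Big\rangle. \tag{14}$$
The last fraction is at most $c+s$. Letting $z\to0$ by dominated convergence yields the sum rule
$$m^2=2\gamma(\mu m-1)+\gamma\lambda v. \tag{15}$$
A point mass cannot satisfy (15), so $v>0$ and $\mu m>1$.

At $\gamma=\gamma_c$ and $m=1$, equation (10) reads $\gamma_c\mu=1$. Hence $\gamma_c<1$. The sum rule becomes
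$$2\gamma_c-1=q\gamma_c^2v, \tag{16}$$
and hence $\gamma_c>\frac12$.

**The $\alpha\to0$ regime.** Take $\gamma=\gamma_c$ and $m=1$, so that $a=q$. We may assume $\alpha<1$. With probability $P\ge1-\alpha$ we have $s=0$. On this event $\lambda j=-c_0$, where $c_0=g(-q)$ satisfies $c_0=\gamma_c-\alpha c_0^2<1$.

Since $j$ is centered, the Cauchy–Schwarz inequality gives $\lambda^2v\ge c_0^2P/(1-P)$. By (16),
$$2\gamma_c-1=\alpha\lambda^2v\ge(1-\alpha)c_0^2\ge\gamma_c^2-3\alpha .$$
This is $(1-\gamma_c)^2\le3\alpha$.

**The $\alpha\to\infty$ regime.** Let $q<1$. Equation (3) gives
$$\Big\langle\frac z{1+zs}\Big\rangle=\Big\langle\frac z{1+bzc}\Big\rangle\le\frac\mu b,\qquad b\ge1-q.$$
Letting $z\to\infty$, we get $\langle1/s\rangle\le\mu/(1-q)$. Convexity gives $1/s\ge k-\lambda jk^2$, and $-\langle jk^2\rangle=\langle j^2(k+\mu)\rangle$. Therefore
$$\langle j^2(k+\mu)\rangle\le\frac{\mu}{\gamma(1-q)}. \tag{17}$$

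Let $q\to0$, with $\gamma$ tending to a positive finite limit and $m=\min(1,m_c)$. Since $\gamma_c<1$, we have $m\ge\min(1,\sqrt\gamma)$. The sum rule then bounds $\mu$, and (17) bounds $\langle|j|^3\rangle$.

Pass to a subsequence along which $\mu$ and the law of $k$ converge. The limit law has no atom at zero, because $\langle1/k\rangle\le1$. For fixed $z$ we have $b\to1$, and $s-c\to0$ in $L^2$. The last fraction in (14) is bounded and 1-Lipschitz in $s$. So in the limit, with $G(z)=\langle(k+z)^{-1}\rangle$,
$$G(z)\Big\langle\frac k{(k+z)^2}\Big\rangle=\gamma\Big\langle j\,\frac{2k+z}{(k+z)^2}\Big\rangle .$$
After multiplication by $z$, the left side is the derivative of $\frac12z^2G^2$, and the right side is the derivative of $\gamma z^2\langle j/(k+z)\rangle$. Both functions vanish as $z\to0$. Hence
$$\frac{G^2}{2\gamma}-(\mu+z)G+1=0 .$$
Now $G$ is the Stieltjes transform of the law of $j$ at the point $\mu+z$. The equation identifies this law as the semicircle of variance $1/(2\gamma)$. The bound on third moments gives $v\to1/(2\gamma)$.

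Finally, (16) and (17) show that $\gamma_c\to\frac12$. Taking $\gamma=\gamma_c(\alpha)$ above gives $v\to1$, and (16) yields $\gamma_c=\frac12+\frac q8+o(q)$. ∎

### 4.5 Long times at finite size

We now prove Theorem 2.

**Two finite-size relations.** Let $V(A)=\tau(A^2)-\tau(A)^2$. Equation (1) and Wick's formula give, respectively,
$$V(S)=V(C^*)+2\lambda\big(\mu(C^*)-1\big)+\lambda^2v(C^*),$$
$$\mathbb E[V(S)\mid C]=V(C)+q+q\big(1-\tfrac2n\big)\theta(C).$$
Since $0\le V(C)\le n$, summing over generations bounds the time averages of $\mathbb E\,\mu(C_t)$. The sublevel sets of $\mu$ are compact in the state space, and the chain is Feller. A stationary law therefore exists, by the Krylov–Bogolyubov argument. Under any stationary law,
$$\mathbb E\big[2\gamma(\mu-1)+\gamma\lambda v\big]=1+\big(1-\tfrac2n\big)\,\mathbb E\,\theta. \tag{18}$$

The largest eigenvalue of $C^*$ is at least $s_1-a$, and (2) gives $\mathbb E\,a=\lambda\,\mathbb E\,\mu$. Inequality (7) with $r=1$, together with stationarity, then yields
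$$\mathbb E\,w\ge1-\gamma\,\mathbb E\,\mu. \tag{19}$$

**Passage to the limit.** By (18), $\mathbb E\mu$ is bounded in $n$. Take any subsequence along which the spectral measure converges in law to a random $\rho$, and along which $\mathbb E\theta,\mathbb Ew,\mathbb E\mu$ converge to $\bar\theta,\bar w,\bar\mu$. Fatou's lemma gives $\mathbb E\mu(\rho)\le\bar\mu$, so $\rho\ne\delta_0$ almost surely.

By Lemma 1 and Skorokhod's representation, the law of $\rho$ is invariant under $\Phi$. The same lemma shows that $\mu(C)$ and $v(C)$ converge in law to $\mu(\rho)$ and $v(\rho)$. Proposition 3 then implies that $\rho=\pi_M$ for a random $M\in(0,\min(1,m_c)]$.

Put
$$y(m)=\gamma\mu(\pi_m)-1,\qquad \Delta=\gamma\big(\bar\mu-\mathbb E\mu(\pi_M)\big)\ge0.$$
By Proposition 2, $y$ is strictly decreasing and $y(m_c)=m_c-1$. At $\pi_m$, the sum rule (15) can be rewritten as
$$2\gamma(\mu-1)+\gamma\lambda v-1=(1-m)^2+2(1-m)\,y(m).$$
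Applying Fatou's lemma to $v$ in (18), we obtain
$$\bar\theta\ \ge\ \mathbb E(1-M)^2+2\,\mathbb E\big[(1-M)\,y(M)\big]+2\Delta. \tag{20}$$

**The case $\gamma\ge\gamma_c$.** For every $R>0$, the triangle inequality gives
$$\sqrt\theta\le\frac R{\sqrt n}+1-\frac1n\sum_i\min(c_i,R).$$
Letting $n\to\infty$ and then $R\to\infty$ shows that $\bar\theta\le\mathbb E(1-M)^2$. By (20), $\mathbb E[(1-M)y(M)]\le0$. But $m_c\ge1$, so $y(m)>0$ for every $m<1$. Hence $M=1$ almost surely and $\bar\theta=0$. Since $w^2\le\theta$, this proves (a).

**The case $\gamma<\gamma_c$.** Let $\delta=\mathbb E(1-M)$, which lies in $[1-m_c,1]$. Both $1-m$ and $y(m)$ decrease with $m$. Chebyshev's association inequality and (19) therefore give
$$\mathbb E[(1-M)y(M)]\ge\delta\,\mathbb E\,y(M)\ge-\delta(\bar w+\Delta).$$
Insert this in (20) and use $\theta\le w$:
$$\bar w\ge\delta^2-2\delta\bar w+2(1-\delta)\Delta\ge\delta^2-2\bar w .$$
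Thus $\bar w\ge\frac13(1-m_c)^2$, which proves (b). ∎

### 4.6 Entropy production at the crossing

We prove Proposition 1. When (6) vanishes,
$$\log\det C_{t+1}-\log\det C_t=2\,D_{KL}\big(\mathcal N(0,C_t)\,\|\,\mathcal N(0,C_{t+1})\big)\ge0 .$$
The chain therefore stays in the compact set $\{\tau(C)=1,\ \det C\ge\det C_0\}$. Since $\det C\le1$, the divergences are summable, and so $\|C_{t+1}-C_t\|\to0$.

In an eigenbasis of $C_t$, write $S_t=C_t^{1/2}WC_t^{1/2}$, where $W$ is a standard Wishart matrix independent of the past. The $(1,n)$ entry of the commutator $[C_t,S_t]$ is $(c_1-c_n)\sqrt{c_1c_n}\,W_{1n}$. Since $C_{t+1}$ commutes with $S_t$ and $\|S_t\|\le n\|W\|$,
$$\|C_{t+1}-C_t\|\ge(c_1-c_n)\sqrt{c_1c_n}\;\frac{|W_{1n}|}{2n\|W\|}.$$
The last factor is almost surely positive and has the same law at every generation, and $c_n$ is bounded below. If $c_1-c_n\ge\varepsilon$ occurred infinitely often, the conditional Borel–Cantelli lemma would give infinitely many steps of size bounded below. This is impossible, so $C_t\to I$. ∎

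## 5 Conclusion

For a high-dimensional Gaussian model retrained on its own output, a positive $L_2$ penalty does not by itself prevent condensation. Its strength must be at least $\gamma_c(\alpha)$. The choice $\gamma=1$ suffices at every sampling ratio, and no smaller value does. The choice $\gamma\le\frac12$ fails at every sampling ratio. The crossing rule proposed for a single round of inference never loses entropy, but it removes all interactions in the long run.

Several questions remain. At finite $\alpha$, the threshold is characterized by the monotone iteration of Section 4.2 and by the condition $\gamma_c\mu=1$, but we have no closed formula for it. In the stationary condensed phase we have bounded the largest eigenvalue without determining its law. Finally, the proofs rely on rotational invariance of the estimator, and do not show whether Potts models undergo a similar transition.

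## Appendix A: The large-size limit

**Properties of $\mathcal S$.** The matrix $\frac1p\sum_ic_iz_iz_i^\top$ of Lemma 3 is linear and increasing in the $c_i$. Hence $\mathcal S$ commutes with dilations and preserves the order. Comparison with the Marchenko–Pastur law $\mathcal S\delta_R$ gives the bound on the support.

The rank of $S$ is at most $p$, so $\mathcal S\rho(\{0\})\ge1-\alpha$. This also shows that $b>0$ in (3). Letting $z\to0$ in (3) shows that the mean is preserved. For compactly supported $\rho$, expanding (3) to second order in $z$ gives (4).

For continuity, let $\rho_\ell\to\rho$. For each $\ell$, choose a matrix of large size whose spectral measure is within $1/\ell$ of $\rho_\ell$ in Lévy distance. Choose it so that the spectral measure of its sample covariance is within $1/\ell$ of $\mathcal S\rho_\ell$, with probability at least $1-1/\ell$. Silverstein's theorem applied to this sequence gives $\mathcal S\rho_\ell\to\mathcal S\rho$.

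**Proof of Lemma 1.** The variable $\tau(S)$ has mean one and variance $2\theta/p\le2/p$, so it tends to one in probability. By (2), the finite-size value of $a$ is the zero of the strictly decreasing function
$$a\longmapsto\tau\big(g(aI-S)\big)-a+\tau(S)-1 .$$
By Silverstein's theorem, this function converges pointwise in probability to the function whose zero defines $a(\rho)$ in (5). Hence $a\to a(\rho)$, and the spectral measure of $g(S-aI)$ converges to $\Phi\rho$.

Finally, $(C^*)^{-1}=g(aI-S)/\lambda$. The function $g(a-s)$ is continuous, and it is bounded on $s\ge0$ locally uniformly in $a$. The first two moments of $(C^*)^{-1}$ therefore converge, which gives the claims about $\mu$ and $v$. ∎
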